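\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\K}{\mathcal K}
\newcommand{\Sol}{\mathcal S}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\rtan}{r^{\mathrm{tan}}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Anchored Gradient Descent in Weakly Monotone Finite-Horizon Mean-Field Games}
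\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider finite-horizon mean-field games with weakly monotone Lipschitz rewards and population-independent transitions. Ayd{\i}n, Ba\c{s}ar, and Saldi showed that anchored projected gradient descent over occupation measures has residual $O(1/\sqrt T)$ after $T$ steps and converges to the equilibrium nearest to its starting point. Their proof imports a convergence theorem for monotone inclusions and an existence theorem for equilibria. We give a short proof that uses neither. We write a regularized residual as a distance to a fiber of the projection, which shows at once that each step contracts it. The rate then follows from an induction that reduces to $(a-b)^2\ge0$, and the limit from a telescoping sum. The assumptions and step sizes are unchanged, and the constant in the rate drops from $25$ to $2$.
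\end{abstract}

\section{Introduction}

Mean-field games (MFGs) describe large populations of identical agents through one representative agent who responds to the distribution of the others. They originate with Lasry and Lions \cite{LL} and with Huang, Malham\'e, and Caines \cite{HMC}. A discrete-time theory is developed in \cite{SBR}. Computing a mean-field equilibrium (MFE) is a fixed-point problem, and monotonicity of the reward is one of the main conditions under which it can be solved by iteration.

Ayd{\i}n, Ba\c{s}ar, and Saldi \cite{ABS} study this problem for finite-horizon games whose transitions do not depend on the population. They write the equilibrium condition as $\mathbf 0\in F(\br)+N_\K(\br)$, where $\K$ is the polytope of occupation flows, $N_\K$ is its normal cone, and $F$ is the negative reward. To this inclusion they apply projected gradient descent with a vanishing pull toward the starting point $\br^0$. Their main result \cite[Theorems 4 and 5]{ABS} is that the tangent residual of the $T$th iterate is at most
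\[
\frac{25\,\gamma\sqrt{2H}\,|S|\,|A|\,L_r}{\sqrt{T-1+\gamma}},
\]
and that the iterates converge to the projection of $\br^0$ onto the set of equilibria, which is compact and convex. Here $H$ is the horizon, $S$ and $A$ are the state and action spaces, $L_r$ is a Lipschitz constant of the reward, and $\gamma\ge2$ is a step-size parameter.

In this work, we prove this result directly. Step $k$ of the method is an ordinary projected gradient step for $F+\varepsilon_k(\cdot-\br^0)$, with $\varepsilon_k$ of order $1/\sqrt k$. Up to the step size, the residual of this operator at $\bz$ is the distance from the gradient step taken at $\bz$ to the set of points that project onto $\bz$. In this form, the projection adds no work to the analysis: the residual shrinks by the Lipschitz constant of the gradient step. That constant is at most $\varepsilon_k^2/\varepsilon_{k-1}^2$, and this one estimate gives both the rate and the limit.

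\subsection{Related Work}

Occupation measures were used to cast finite-horizon MFGs as optimization problems by Guo, Hu, and Zhang \cite{GHZ}. The monotone inclusion formulation appears in Hu and Zhang \cite[Theorem 2]{HZ} and in \cite[Theorem 1]{ABS}. We reprove it only for completeness.

Anchoring goes back to Halpern \cite{Hal}, and gradient projection with a vanishing regularizer to Bakushinskii and Polyak \cite{BP}. Ryu, Yuan, and Yin \cite{RYY} obtained rates for anchored gradient descent without constraints, and Surina et al.\ \cite{Sur} reached $O(1/\sqrt T)$. The constrained theorem used in \cite{ABS} is due to Cai and Zheng \cite{CZ}. After bounding the iterates, they compare two consecutive updates, which have different step sizes. This gives a recursion for successive differences. They estimate its coefficients, solve it, and convert the result into a residual bound. Kim and Alacaoglu \cite{KA} adapt that argument to other step sizes.

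Two earlier arguments are closest to ours. First, Chen \cite[Theorem 1]{Chen} treats the unconstrained method with $\gamma=4$ by tracking a regularized residual through three effects, which are there called progress, drift, and bias. We follow this outline. Second, for strongly convex composite minimization, a proximal gradient step is known to contract the least norm of a subgradient \cite{THG,ZZ}. Lemma \ref{lem:step} below is the operator version of the chain of inequalities in \cite[Theorem 3.1]{ZZ}. What we add is the combination of these ideas through the fibers of the projection, and an invariant that needs no lemma on recurrences.

To identify the limit we use the standard inequality for Halpern-type methods \cite{Wit,Xu}, as does \cite{ABS}. We evaluate its inner product at the new iterate. This removes the error terms that occur in \cite{ABS}, and the inequality then telescopes.

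\subsection{Contributions}

\begin{enumerate}
\item We prove the residual bound of \cite{ABS} with constant $2$ in place of $25$ (Theorem \ref{thm:rate}). The recursion for successive differences and its solution \cite[Lemmas 2 and 3, Proposition 3]{CZ} are not needed, and neither is the existence of an equilibrium.
\item We deduce existence, and convergence to the nearest equilibrium, from the same contraction estimate (Theorem \ref{thm:limit}). Both proofs use only compactness and the defining property of the Euclidean projection.
\item As by-products, we recover the general inclusion theorem quoted in \cite{ABS} (Proposition \ref{prop:general}), and we extend the lower bound of \cite{ABS} from one example to every run that starts outside the equilibrium set and has a relatively interior limit (Proposition \ref{prop:lower}). The main proof uses neither.
\end{enumerate}

The table compares the available proofs of the $O(1/\sqrt T)$ rate.

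\begin{center}
\small
\begin{tabular}{lllll}
\toprule
Work & Constraints & Quantity tracked & Existence & Limit\\
\midrule
\cite{Sur} & No & Successive differences & Assumed & No\\
\cite[Theorem 1]{Chen} & No & Regularized residual & Assumed & No\\
\cite{CZ} & Yes & Successive differences & Assumed & No\\
\cite{ABS} & Yes & Rate cited from \cite{CZ} & Cited & Yes\\
\textbf{This work} & \textbf{Yes} & \textbf{Regularized tangent residual} & \textbf{Derived} & \textbf{Yes}\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}

\subsection{Finite-Horizon Mean-Field Games}

A game consists of finite sets $S$ and $A$, a horizon $H$, an initial distribution $\mu_0\in\mathcal P(S)$, a reward $r:S\times A\times\mathcal P(S)\to\mathbb R$, and a transition kernel $P$. Here $\mathcal P(S)$ is the set of probability vectors on $S$. We work under the three assumptions of \cite{ABS}.

\begin{assumption}\label{as:P}
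The kernel $P(\cdot\mid s,a)\in\mathcal P(S)$ does not depend on the population distribution.
\end{assumption}

A \emph{policy flow} is a sequence $\bpi=(\pi_h)_{h=0}^{H-1}$ with $\pi_h(\cdot\mid s)\in\mathcal P(A)$. It generates a \emph{state-measure flow} $\bmu^{\bpi}$ and an \emph{occupation flow} $\br^{\bpi}$ by
\begin{equation}\label{eq:flow}
\mu^{\bpi}_0=\mu_0,\qquad
\rho^{\bpi}_h(s,a)=\pi_h(a\mid s)\mu^{\bpi}_h(s),\qquad
\mu^{\bpi}_{h+1}=\sum_{s,a}P(\cdot\mid s,a)\rho^{\bpi}_h(s,a).
\end{equation}
Against a population flow $\bmu=(\mu_h)_{h=0}^{H-1}$, its expected total reward is
\begin{equation}\label{eq:J}
J(\bpi,\bmu)=\sum_{h,s,a}r(s,a,\mu_h)\,\rho_h^{\bpi}(s,a).
\end{equation}
A pair $(\bpi,\bmu)$ is an \emph{MFE} if $\bmu=\bmu^{\bpi}$ and $J(\bpi',\bmu)\le J(\bpi,\bmu)$ for all policy flows $\bpi'$.

\begin{assumption}[Weak monotonicity]\label{as:mon}
Any two policy flows $\bpi,\bpi'$ satisfy
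\[
\sum_{h,s,a}\bigl(r(s,a,\mu_h^{\bpi})-r(s,a,\mu_h^{\bpi'})\bigr)\bigl(\rho_h^{\bpi}(s,a)-\rho_h^{\bpi'}(s,a)\bigr)\le0.
\]
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{as:lip}
There is $L_r>0$ such that $|r(s,a,\mu)-r(s,a,\mu')|\le L_r\|\mu-\mu'\|_{\mathrm{TV}}$ for all $s,a,\mu,\mu'$.
\end{assumption}

We use only $\|\cdot\|_{\mathrm{TV}}\le\|\cdot\|_1$, so either normalization of the total variation norm is allowed.

\subsection{Normal Cones and Projections}

Throughout, $\|\cdot\|$ is the Euclidean norm. For a nonempty closed convex set $\K\subset\mathbb R^d$, the \emph{normal cone} at $\bz\in\K$ is
\[
N_\K(\bz)=\{\bc:\langle\bc,\bz'-\bz\rangle\le0\ \text{ for all }\bz'\in\K\},
\]
and $N_\K(\bz)$ is empty for $\bz\notin\K$. The optimality condition for the projection $\Pi_\K$ describes its fibers:
\begin{equation}\label{eq:fiber}
\Pi_\K^{-1}(\bz)=\bz+N_\K(\bz).
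\end{equation}
Adding the resulting inequalities for two points $\by,\by'$ gives
\begin{equation}\label{eq:firm}
\|\Pi_\K\by-\Pi_\K\by'\|^2\le\langle\by-\by',\Pi_\K\by-\Pi_\K\by'\rangle.
\end{equation}
In particular, $\Pi_\K$ is nonexpansive. A map $F:\K\to\mathbb R^d$ is \emph{monotone} if $\langle F(\bz)-F(\bz'),\bz-\bz'\rangle\ge0$ for all $\bz,\bz'\in\K$. Its \emph{tangent residual} is
\[
\rtan(\bz)=\dist\bigl(\mathbf 0,F(\bz)+N_\K(\bz)\bigr).
\]

\section{Mean-Field Equilibria as Solutions of a Monotone Inclusion}\label{sec:incl}

In this section, we recall the reformulation of \cite{HZ,ABS}. Its two lemmas are direct verifications, given in Appendix \ref{app:incl}.

\begin{definition}
For $\br\in\mathbb R_+^{H|S||A|}$, put $\mu_h^{\br}(s)=\sum_a\rho_h(s,a)$. The \emph{occupation polytope} is
\[
\K=\Bigl\{\br\ge\mathbf 0:\ \mu_0^{\br}=\mu_0,\quad
\mu_{h+1}^{\br}=\sum_{s,a}P(\cdot\mid s,a)\rho_h(s,a)\ \text{ for }0\le h\le H-2\Bigr\}.
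\]
The \emph{occupation operator} $F:\K\to\mathbb R^{H|S||A|}$ is given by $F(\br)_{h,s,a}=-r(s,a,\mu_h^{\br})$.
\end{definition}

\begin{lemma}\label{lem:K}
Under Assumption \ref{as:P}, $\K$ is the set of all occupation flows $\br^{\bpi}$. It is a nonempty compact convex polytope of diameter at most $D:=\sqrt{2H}$.
\end{lemma}

\begin{lemma}\label{lem:F}
Under Assumptions \ref{as:P}--\ref{as:lip}, $F$ is monotone and $L$-Lipschitz on $\K$, where $L:=|S||A|L_r$.
\end{lemma}

\begin{theorem}[\cite{HZ,ABS}]\label{thm:vi}
Suppose that Assumption \ref{as:P} holds. Given $(\bpi,\bmu)$, put $\rho_h(s,a)=\pi_h(a\mid s)\mu_h(s)$. Then $(\bpi,\bmu)$ is an MFE if and only if $\br$ belongs to
\[
\Sol:=\{\br\in\K:\langle F(\br),\bz-\br\rangle\ge0\ \text{ for all }\bz\in\K\}
=\{\br\in\K:\mathbf 0\in F(\br)+N_\K(\br)\}.
\]
\end{theorem}

\begin{proof}
Since $\bmu^{\br}=\bmu$, the constraints defining $\K$ are the recursion \eqref{eq:flow}. Thus $\br\in\K$ if and only if $\bmu=\bmu^{\bpi}$, in which case $\br=\br^{\bpi}$. In that case \eqref{eq:J} gives
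\begin{equation}\label{eq:gain}
J(\bpi',\bmu)-J(\bpi,\bmu)=\langle F(\br),\br-\br^{\bpi'}\rangle,
\end{equation}
and $\br^{\bpi'}$ ranges over all of $\K$ by Lemma \ref{lem:K}. The two descriptions of $\Sol$ agree by the definition of $N_\K$.
\end{proof}

\section{Anchored Projected Gradient over Occupation Measures}\label{sec:main}

In this section, we prove the rate and identify the limit. Assumptions \ref{as:P}--\ref{as:lip} are in force, and they enter only through Lemmas \ref{lem:K} and \ref{lem:F}.

\paragraph{Anchored step.}
Fix any $\br^0\in\K$ and any real $\gamma\ge2$. The method of \cite{ABS} is
\begin{equation}\label{eq:alg}
\br^{k+1}=\Pi_\K\bigl(\Phi_k(\br^k)\bigr),\qquad
\Phi_k(\bz):=(1-\beta_k)\bz+\beta_k\br^0-\alpha_kF(\bz),
\end{equation}
with
\begin{equation}\label{eq:steps}
\alpha_k=\frac1{L\sqrt{k+\gamma}},\qquad
\beta_k=\frac{\gamma}{k+\gamma},\qquad
\varepsilon_k:=\frac{\beta_k}{\alpha_k}=\frac{\gamma L}{\sqrt{k+\gamma}}.
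\end{equation}

\begin{lemma}\label{lem:contr}
The map $\Phi_k$ is Lipschitz on $\K$ with constant $q_k:=\sqrt{(1-\beta_k)^2+\alpha_k^2L^2}$. For $k\ge1$,
\[
q_k\le1-\frac1{k+\gamma}=\frac{\varepsilon_k^2}{\varepsilon_{k-1}^2}.
\]
\end{lemma}

\begin{proof}
Expand $\|(1-\beta_k)(\bz-\bz')-\alpha_k(F(\bz)-F(\bz'))\|^2$. The cross term is nonpositive by monotonicity, which gives the first claim. For $k\ge1$ we have $n:=k+\gamma\ge3$, and $2\le\gamma\le n$ gives
\[
q_k^2\le\Bigl(1-\frac2n\Bigr)^2+\frac1n=\Bigl(1-\frac1n\Bigr)^2-\frac{n-3}{n^2}\le\Bigl(1-\frac1n\Bigr)^2.\qedhere
\]
\end{proof}

\paragraph{Regularized residual.}
For $\bz\in\K$ and $\varepsilon\ge0$, let
\[
R(\bz,\varepsilon):=\dist\bigl(\mathbf 0,\ F(\bz)+\varepsilon(\bz-\br^0)+N_\K(\bz)\bigr),
\]
so that $R(\bz,0)=\rtan(\bz)$. Changing $\varepsilon$ translates the set on the right. Hence
\begin{equation}\label{eq:shift}
|R(\bz,\varepsilon)-R(\bz,\varepsilon')|\le|\varepsilon-\varepsilon'|\,\|\bz-\br^0\|\le|\varepsilon-\varepsilon'|\,D.
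\end{equation}
Moreover, $\bz-\Phi_k(\bz)=\alpha_k\bigl(F(\bz)+\varepsilon_k(\bz-\br^0)\bigr)$ and $N_\K(\bz)$ is a cone, so \eqref{eq:fiber} gives
\begin{equation}\label{eq:key}
\alpha_kR(\bz,\varepsilon_k)=\dist\bigl(\Phi_k(\bz),\ \Pi_\K^{-1}(\bz)\bigr).
\end{equation}

\begin{lemma}\label{lem:step}
For every $k\ge0$,
\[
R(\br^{k+1},\varepsilon_k)\le\frac{q_k}{\alpha_k}\|\br^{k+1}-\br^k\|\le q_kR(\br^k,\varepsilon_k).
\]
\end{lemma}

\begin{proof}
The point $\Phi_k(\br^k)$ lies in the fiber over $\br^{k+1}$ and is within $q_k\|\br^{k+1}-\br^k\|$ of $\Phi_k(\br^{k+1})$. Since $\Pi_\K$ is nonexpansive, the same point is at distance at least $\|\br^{k+1}-\br^k\|$ from the fiber over $\br^k$. By \eqref{eq:key}, these are the two inequalities.
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{as:P}--\ref{as:lip} hold. For every $T\ge1$, the iterates \eqref{eq:alg}--\eqref{eq:steps} satisfy
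\[
\rtan(\br^T)\le2\varepsilon_{T-1}D=\frac{2\,\gamma\sqrt{2H}\,|S|\,|A|\,L_r}{\sqrt{T-1+\gamma}}.
\]
\end{theorem}

\begin{proof}
We show by induction that
\begin{equation}\label{eq:inv}
R(\br^{k+1},\varepsilon_k)\le\varepsilon_kD\qquad(k\ge0).
\end{equation}
For $k=0$ this follows from the first inequality of Lemma \ref{lem:step}, because $\beta_0=1$ gives $q_0/\alpha_0=L\le\varepsilon_0$. For $k\ge1$, \eqref{eq:shift} and the induction hypothesis give
\[
R(\br^k,\varepsilon_k)\le(2\varepsilon_{k-1}-\varepsilon_k)D\le\frac{\varepsilon_{k-1}^2}{\varepsilon_k}D,
\]
where the last step is $(\varepsilon_{k-1}-\varepsilon_k)^2\ge0$. Multiplying by $q_k\le\varepsilon_k^2/\varepsilon_{k-1}^2$ and using Lemma \ref{lem:step} proves \eqref{eq:inv}. Finally, \eqref{eq:shift} yields $R(\br^T,0)\le R(\br^T,\varepsilon_{T-1})+\varepsilon_{T-1}D\le2\varepsilon_{T-1}D$.
\end{proof}

No equilibrium has been used so far. The next result produces one and shows that it is the limit.

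\begin{theorem}\label{thm:limit}
Suppose that Assumptions \ref{as:P}--\ref{as:lip} hold. Then $\Sol$ is nonempty, compact, and convex, and $\br^T\to\Pi_\Sol(\br^0)$.
\end{theorem}

\begin{proof}
For $\bz\in\K$ and $\bc\in N_\K(\br^T)$ we have $\langle F(\br^T),\br^T-\bz\rangle\le\langle F(\br^T)+\bc,\br^T-\bz\rangle$. Therefore
\begin{equation}\label{eq:gap}
\langle F(\br^T),\br^T-\bz\rangle\le D\,\rtan(\br^T).
\end{equation}
The right side tends to $0$, so every accumulation point of the iterates lies in $\Sol$. As $\K$ is compact, $\Sol\ne\varnothing$.

Next we recall Minty's argument \cite{Min} that
\[
\Sol=\{\br\in\K:\langle F(\bz),\bz-\br\rangle\ge0\ \text{ for all }\bz\in\K\}.
\]
The inclusion $\subset$ follows from monotonicity. For $\supset$, replace $\bz$ by $\br+t(\bz-\br)$, divide by $t$, and let $t\downarrow0$. Thus $\Sol$ is cut out of $\K$ by non-strict linear inequalities, so it is compact and convex.

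Let $\bp=\Pi_\Sol(\br^0)$ and $\be_k=\br^k-\bp$. Since $-F(\bp)\in N_\K(\bp)$, the point $\bp-\alpha_kF(\bp)=\Phi_k(\bp)-\beta_k\be_0$ projects onto $\bp$. For $k\ge1$, \eqref{eq:firm} and Lemma \ref{lem:contr} give
\[
\|\be_{k+1}\|^2\le\langle\Phi_k(\br^k)-\Phi_k(\bp)+\beta_k\be_0,\ \be_{k+1}\rangle
\le\tfrac12q_k^2\|\be_k\|^2+\tfrac12\|\be_{k+1}\|^2+\beta_k\langle\be_0,\be_{k+1}\rangle.
\]
Since $q_k^2\le q_k\le1-1/(k+\gamma)$, it follows that
\[
(k+\gamma)\|\be_{k+1}\|^2\le(k-1+\gamma)\|\be_k\|^2+2\gamma\langle\be_0,\be_{k+1}\rangle.
\]
Summing over $k=1,\dots,T$, we obtain
\[
\|\be_{T+1}\|^2\le\frac{\gamma}{T+\gamma}\Bigl(\|\be_1\|^2+2\sum_{k=1}^{T}\langle\be_0,\be_{k+1}\rangle\Bigr).
\]
By \eqref{eq:fiber} for the set $\Sol$, we have $\langle\be_0,\bz-\bp\rangle\le0$ for all $\bz\in\Sol$, and hence for all accumulation points of the iterates. By compactness, $\limsup_k\langle\be_0,\be_k\rangle\le0$. The averages of this sequence then also have nonpositive upper limit, so $\be_T\to\mathbf 0$.
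\end{proof}

This completes the proof of the main result.

\paragraph{Policies and cost of a step.}
Let $\bmu^T=\bmu^{\br^T}$, and let $\bpi^T$ be any policy flow with $\rho^T_h(s,a)=\pi^T_h(a\mid s)\mu^T_h(s)$. By \eqref{eq:gain}, \eqref{eq:gap}, and Theorem \ref{thm:rate}, the gain from any deviation satisfies
\[
\max_{\bpi}J(\bpi,\bmu^T)-J(\bpi^T,\bmu^T)\le\frac{4\,\gamma H\,|S|\,|A|\,L_r}{\sqrt{T-1+\gamma}}.
\]
Given $r$ and $P$, a step of \eqref{eq:alg} consists of $H|S||A|$ reward evaluations and one convex quadratic program in $H|S||A|$ variables. A convex quadratic program with rational data can be solved exactly in time polynomial in its encoding length \cite{MA}. This is the sense in which \cite{ABS} calls the iteration tractable. As there, the convergence statements concern exact iterates.

\paragraph{Two further consequences.}
The proof of Theorem \ref{thm:rate} applies to any resolvent in place of $\Pi_\K$, once the iterates are known to be bounded. The details are in Appendix \ref{app:general}.

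\begin{proposition}\label{prop:general}
Let $G:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitz, let $B$ be maximal monotone, and suppose that $\mathbf 0\in G(\bz^\star)+B(\bz^\star)$. With the parameters \eqref{eq:steps} and any $\bz_0$, let
\[
\bz_{k+1}=(I+\alpha_kB)^{-1}\bigl((1-\beta_k)\bz_k+\beta_k\bz_0-\alpha_kG(\bz_k)\bigr).
\]
Then, for every $T\ge1$,
\[
\dist\bigl(\mathbf 0,G(\bz_T)+B(\bz_T)\bigr)\le\frac{6\,\gamma L\,\|\bz_0-\bz^\star\|}{\sqrt{T-1+\gamma}}.
\]
\end{proposition}

The corresponding constant is $25$ in \cite[Theorem 3]{ABS} and $25(\sqrt{12}+1)$ in the April 2026 version of \cite{CZ}. For $B=0$ and $\gamma=4$, the bound coincides with \cite[Theorem 1]{Chen}.

The regularized residual also explains why the order $1/\sqrt T$ cannot be improved for this iteration.

\begin{proposition}\label{prop:lower}
Suppose that Assumptions \ref{as:P}--\ref{as:lip} hold and that $\Pi_\Sol(\br^0)$ lies in the relative interior of $\K$. Then
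\[
\liminf_{T\to\infty}\sqrt T\,\rtan(\br^T)\ge\tfrac12\gamma L\dist(\br^0,\Sol).
\]
\end{proposition}

Appendix \ref{app:lower} gives the proof and checks that the example of \cite[Proposition 1]{ABS} is covered.

\section{Conclusion}

We obtained the rate of the anchored method, the existence of an equilibrium, and convergence to the nearest equilibrium from one Lipschitz estimate for the gradient step. Measuring the residual as a distance to a fiber of the projection makes the constrained problem no harder than the unconstrained one. The argument covers time-dependent rewards and kernels without change. It still needs Assumption \ref{as:P}, which makes the feasible set convex and independent of the population, and it says nothing about population-dependent transitions.

\appendix

\section{Proofs of the Lemmas in Section \ref{sec:incl}}\label{app:incl}

\begin{proof}[Proof of Lemma \ref{lem:K}]
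By \eqref{eq:flow}, every $\br^{\bpi}$ lies in $\K$ and has state marginals $\bmu^{\bpi}$. Conversely, given $\br\in\K$, put $\pi_h(a\mid s)=\rho_h(s,a)/\mu_h^{\br}(s)$, choosing $\pi_h(\cdot\mid s)$ arbitrarily if $\mu_h^{\br}(s)=0$. In both cases $\rho_h(s,a)=\pi_h(a\mid s)\mu_h^{\br}(s)$. Thus $(\bmu^{\br},\br)$ solves the recursion \eqref{eq:flow}, and $\br=\br^{\bpi}$.

The set $\K$ is defined by finitely many linear equations and non-strict inequalities, and each block $\rho_h$ of an occupation flow is a probability vector. Hence $\K$ is a compact convex polytope. For $\br,\br'\in\K$, nonnegativity gives $\|\rho_h-\rho_h'\|^2\le\|\rho_h\|^2+\|\rho_h'\|^2\le2$. Summing over $h$ bounds the diameter.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:F}]
By Lemma \ref{lem:K}, Assumption \ref{as:mon} says exactly that $F$ is monotone on $\K$. By Assumption \ref{as:lip} and the Cauchy--Schwarz inequality,
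\[
|F(\br)_{h,s,a}-F(\br')_{h,s,a}|\le L_r\|\mu_h^{\br}-\mu_h^{\br'}\|_1\le L_r\|\rho_h-\rho'_h\|_1\le L_r\sqrt{|S||A|}\,\|\rho_h-\rho_h'\|.
\]
Squaring and summing over $h,s,a$ gives $\|F(\br)-F(\br')\|\le|S||A|L_r\|\br-\br'\|$.
\end{proof}

\section{Proof of Proposition \ref{prop:general}}\label{app:general}

For a maximal monotone $B$, the resolvent $J_k=(I+\alpha_kB)^{-1}$ is single-valued, everywhere defined, and nonexpansive \cite{Min}. Its fiber over $\bz$ is $\bz+\alpha_kB(\bz)$. Replace $F$, $N_\K$, $\Pi_\K$, $\br^k$ in Section \ref{sec:main} by $G$, $B$, $J_k$, $\bz_k$. Then \eqref{eq:key} and Lemmas \ref{lem:contr} and \ref{lem:step} hold with the same proofs, the distance to an empty set being $+\infty$. The proof of Theorem \ref{thm:rate} evaluates $R$ only at iterates with $k\ge1$, where it is finite, and uses $D$ only as a bound on $\|\bz_k-\bz_0\|$. It therefore suffices to show that $\|\bz_k-\bz^\star\|\le2\delta$, where $\delta=\|\bz_0-\bz^\star\|$, for we may then take $D=3\delta$.

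We argue as in \cite{Chen}. Since $\bz^\star=J_k\bigl(\Phi_k(\bz^\star)-\beta_k(\bz_0-\bz^\star)\bigr)$,
\[
\|\bz_{k+1}-\bz^\star\|\le q_k\|\bz_k-\bz^\star\|+\beta_k\delta.
\]
For $k=0$ the right side is $(\gamma^{-1/2}+1)\delta\le2\delta$. For $k\ge1$ and $n=k+\gamma\ge\gamma+1$,
\[
\Bigl(1-\frac{\beta_k}2\Bigr)^2-q_k^2=\frac{(\gamma-1)n-\frac34\gamma^2}{n^2}\ge\frac{\frac14\gamma^2-1}{n^2}\ge0.
\]
Thus $q_k\le1-\beta_k/2$, and the bound $2\delta$ follows by induction. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Let $\delta=\dist(\br^0,\Sol)$ and $b_k=R(\br^{k+1},\varepsilon_k)/\varepsilon_k$. By \eqref{eq:inv}, $0\le b_k\le D$, and by Theorem \ref{thm:limit}, $\|\br^k-\br^0\|\to\delta$. For $k\ge1$, Lemma \ref{lem:step} and \eqref{eq:shift} give
\[
b_k\le q_k\Bigl[\frac{\varepsilon_{k-1}}{\varepsilon_k}\,b_{k-1}+\Bigl(\frac{\varepsilon_{k-1}}{\varepsilon_k}-1\Bigr)\|\br^k-\br^0\|\Bigr].
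\]
With $n=k+\gamma$, the proof of Lemma \ref{lem:contr} gives $q_k^2\le1-3/n+4/n^2$, so $q_k\le1-\frac3{2n}+O(n^{-2})$. Also $\varepsilon_{k-1}/\varepsilon_k=1+\frac1{2n}+O(n^{-2})$. Hence
\[
(k+\gamma)b_k\le(k-1+\gamma)b_{k-1}+\frac\delta2+o(1),
\]
and summation yields $\limsup_kb_k\le\delta/2$.

Let $V$ be the linear span of $\K-\K$. For large $T$, the iterate $\br^T$ lies in the relative interior of $\K$, so $N_\K(\br^T)=V^\perp$. Since $\br^T-\br^0\in V$, we have $R(\br^T,\varepsilon)=\|\Pi_VF(\br^T)+\varepsilon(\br^T-\br^0)\|$ for all $\varepsilon\ge0$. By the triangle inequality,
\[
\rtan(\br^T)\ge\varepsilon_{T-1}\bigl(\|\br^T-\br^0\|-b_{T-1}\bigr).
\]
The claim follows because $\sqrt T\,\varepsilon_{T-1}\to\gamma L$. \qed

\begin{remark}
The example of \cite[Proposition 1]{ABS} has $H=2$, states $0,1,2$, and two actions. All agents start at $0$, and the two actions lead to the absorbing states $1$ and $2$, respectively. The reward is $0$ at state $0$ and $-\mu(s)$ at $s=1,2$. Omitting coordinates that vanish identically,
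\[
\K=\{(x,1-x,u_1,u_2,v_1,v_2)\ge\mathbf 0:\ u_1+u_2=x,\ v_1+v_2=1-x\},
\]
and $\langle F(\br),\br'-\br\rangle=(2x-1)(x'-x)$. Hence Assumptions \ref{as:P}--\ref{as:lip} hold with $L_r=1$, and $\Sol=\{\br\in\K:x=\frac12\}$. The anchor $(1,0,\frac12,\frac12,0,0)$ lies outside $\Sol$ and projects onto the relatively interior point $(\frac12,\frac12,\frac14,\frac14,\frac14,\frac14)$. Thus $\rtan(\br^T)=\Theta(1/\sqrt T)$ for every $\gamma\ge2$.
\end{remark}

\end{document}
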